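# AN ELEMENTARY PROOF OF MULTIOBJECTIVE FRACTIONAL SYMMETRIC DUALITY INVOLVING CONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The strong duality theorem of Ahmad and Sharma for multiobjective fractional symmetric dual programs over closed convex cones is proved by one least squares minimization over a ball, without Fritz John conditions or an implicit function theorem. Under their linear independence hypothesis, a weakly efficient primal solution is shown to be dual feasible when the data are only continuously differentiable and their definite Hessian hypothesis is weakened to a strict local extremum condition. Weak efficiency in the dual follows under pseudoinvexity assumptions, and converse duality follows by symmetry.

AMS Mathematics Subject Classification: 90C29, 90C32, 90C46.

Key words and phrases: Multiobjective programming, fractional programming, symmetric duality, weak efficiency, least squares.

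## 1. Introduction

Symmetric duality originates with Dorn [9] and Dantzig et al. [7]. Bazaraa and Goode [2] extended it to cone constraints, and also treated strongly convex-concave functions. Mond and Weir [13] introduced a pair suited to generalized convexity, which Chandra and Kumar [6] carried over to cones. Fractional pairs were studied by Chandra et al. [5] and, for several objectives, by Weir [17]. Ahmad and Sharma [1] brought these lines together in a multiobjective fractional pair over cones. A higher order model was later considered by Kaur and Sharma [11].

The main result of [1] is its strong duality theorem (Theorem 2 there). It is proved by the standard method of the subject, the only one known to us for this theorem. The Fritz John conditions for cone constrained vector programs are quoted from Suneja et al. [16], and five groups of multipliers are then determined in turn. Since the primal constraints contain gradients, this method needs second derivatives in addition to a general multiplier rule.

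In this paper, both the multiplier rule and the elimination are removed. If a weakly efficient point were not dual feasible, we would obtain a better primal point by minimizing a sum of squares. The vanishing of the gradient at the minimizer is precisely the primal cone constraint, so the constraints are never differentiated. The only tools are compactness, elementary calculus and the identity $C^{**}=C$. Consequently, continuously differentiable data suffice, and the definite Hessian of [1] may be replaced by a strict local extremum. The linear independence hypothesis of [1] is retained.

Minimizing a quadratic penalty and passing to a convergent subsequence is a device used by Beltrami [3] and McShane [12] to prove multiplier rules; see also Birbil et al. [4]. Shifting a penalty by a vector of weights goes back to Hestenes [10] and Powell [14]. Here these devices are applied to $k+1$ auxiliary functions, where $k$ is the number of objectives, rather than to the constraints of the program. The short weak duality argument is that of [1], and is included to make the paper self-contained.

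## 2. Notations and preliminaries

Inequalities $<$ and $\le$ between vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $K=\{1,\dots,k\}$. The polar of a cone $C$ is
$$C^*=\{z \mid z^Tx\le 0 \text{ for all } x\in C\}.$$
It is a convex cone, and $C^{**}=C$ whenever $C$ is a nonempty closed convex cone [15, Theorem 14.1].

**Definition 1** [1]. A differentiable function $\phi$ is *pseudoinvex at $u$ with respect to $\eta$* if
$$\eta(x,u)^T\nabla\phi(u)\ge 0\ \Rightarrow\ \phi(x)\ge\phi(u).$$
It is *strictly pseudoinvex* if this implication holds with the conclusion $\phi(x)>\phi(u)$.

**Definition 2.** A feasible point of a vector minimization (maximization) problem is *weakly efficient* if no feasible point has a strictly smaller (larger) value in every objective.

**Lemma 1.** *Let $U$ be an open neighbourhood of $(0,\bar y)$ in $R\times R^m$. Let $\psi=(\psi_0,\dots,\psi_k)$ and $\mu=(\mu_0,\dots,\mu_k)$ be continuously differentiable on $U$, with $\psi(0,\bar y)=0$ and $\bar\mu=\mu(0,\bar y)>0$. Put $\ell=\mu^T\psi$ and assume that*

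*(a) $\ell(0,\cdot)$ has a strict local minimum or maximum at $\bar y$;*

*(b) the vectors $\nabla_y\psi_i(0,\bar y)$, $i\in K$, are linearly independent;*

*(c) $\kappa=\partial_t\ell(0,\bar y)<0$.*

*Then there are $(t,y)\in U$ with $t>0$, and $\nu=(\nu_0,\dots,\nu_k)>0$, such that*
$$\psi(t,y)<0\qquad\text{and}\qquad\sum_{i=0}^k\nu_i\nabla_y\psi_i(t,y)=0 .$$

*Proof.* By (a), there are a small closed ball $B$ centred at $\bar y$ and a sign $\sigma=\pm1$ such that $\sigma\ell(0,y)>0$ on $B\setminus\{\bar y\}$.

By (c), we can fix a vector $w<0$ with $\bar\mu^Tw=\kappa$. By (b), there is $z\in R^m$ for which the derivative of $\psi(t,\bar y+tz)$ at $t=0$ agrees with $w$ in the components $i\in K$. Since $\psi$ and $\nabla_y\ell$ vanish at $(0,\bar y)$, the inner product of this derivative with $\bar\mu$ is $\kappa$. It therefore agrees with $w$ in the component $0$ as well. Thus $\psi(t,\bar y+tz)/t\to w$ as $t\to0$.

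For small $t>0$, let $y_t$ minimize
$$\left\|\frac{\psi(t,y)}{t}-w+\sigma\bar\mu\right\|^2$$
over $y\in B$, and put $d_t=\psi(t,y_t)/t-w$. Comparison with $y=\bar y+tz$ gives $\limsup_{t\downarrow0}\|d_t+\sigma\bar\mu\|\le\|\bar\mu\|$. Hence, along some sequence $t\downarrow0$, we have $d_t\to d$ and $y_t\to y^*\in B$. Then $\psi(0,y^*)=\lim t(w+d_t)=0$, so $\ell(0,y^*)=0$ and $y^*=\bar y$.

Along this sequence, $\ell(t,y_t)/t\to\bar\mu^T(w+d)=\kappa+\bar\mu^Td$. The mean value theorem gives $[\ell(t,y_t)-\ell(0,y_t)]/t\to\kappa$. Subtracting, we find $\sigma\bar\mu^Td=\lim\sigma\ell(0,y_t)/t\ge0$. Therefore
$$\|\bar\mu\|^2\ \ge\ \|d+\sigma\bar\mu\|^2\ \ge\ \|d\|^2+\|\bar\mu\|^2,$$
and $d=0$.

For small $t$ in the sequence, it follows that $\psi(t,y_t)=t(w+d_t)<0$, that $\nu=\bar\mu+\sigma d_t>0$, and that $y_t$ is interior to $B$. The gradient of the minimized function thus vanishes at $y_t$, and this gradient is $(2\sigma/t)\sum_{i=0}^k\nu_i\nabla_y\psi_i(t,y_t)$. $\square$

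## 3. Symmetric duality

Let $C_1\subseteq R^n$ and $C_2\subseteq R^m$ be nonempty closed convex cones, contained in open sets $S_1$ and $S_2$, respectively. For $i\in K$, let $f_i$ and $g_i>0$ be continuously differentiable on $S_1\times S_2$. This covers the twice differentiable functions of [1]. For $\lambda,r\in R^k$, write
$$L_{\lambda,r}(x,y)=\sum_{i\in K}\lambda_i\,[f_i(x,y)-r_ig_i(x,y)] .$$
The programs of [1], in the parametric form of Dinkelbach [8], are as follows. The points $(x,y)$ and $(u,v)$ range over $S_1\times S_2$.

**(FP)′** Minimize $r=(r_1,\dots,r_k)$ subject to
$$f_i(x,y)-r_ig_i(x,y)=0,\quad i\in K,\tag{1}$$
$$\nabla_yL_{\lambda,r}(x,y)\in C_2^*,\tag{2}$$
$$y^T\nabla_yL_{\lambda,r}(x,y)\ge0,\tag{3}$$
$$\lambda>0,\quad x\in C_1.\tag{4}$$

**(FD)′** Maximize $s=(s_1,\dots,s_k)$ subject to
$$f_i(u,v)-s_ig_i(u,v)=0,\quad i\in K,\tag{5}$$
$$-\nabla_xL_{\lambda,s}(u,v)\in C_1^*,\tag{6}$$
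$$u^T\nabla_xL_{\lambda,s}(u,v)\le0,\tag{7}$$
$$\lambda>0,\quad v\in C_2.\tag{8}$$

**Remark 1.** The domain of $f_i,g_i$ is written as $C_1\times C_2$ in [1]. The proof there, however, treats $y$ as a free variable and obtains $\bar y\in C_2$ as a conclusion. We do the same, and this reading is necessary. Take $C_1=R_+$, $C_2=R_+^2$, $g_1=g_2=1$, and
$$f_1=(x-1)^2+e^{-y_1},\qquad f_2=(x-3)^2+e^{-y_2}.$$
If $y$ were confined to $C_2$, then (3) would force $y=0$. The point with $x=1$, $y=0$, $\lambda=(1,1)$ would be weakly efficient and satisfy (A) and (B) below, but it violates (6).

**Theorem 1** (Weak duality). *Let $(x,y,\lambda,r)$ and $(u,v,\lambda,s)$ be feasible for (FP)′ and (FD)′, respectively. Assume that*

*(i) $L_{\lambda,s}(\cdot,v)$ is pseudoinvex at $u$ with respect to $\eta$, and $\eta(x,u)+u\in C_1$;*

*(ii) $-L_{\lambda,r}(x,\cdot)$ is pseudoinvex at $y$ with respect to $\xi$, and $\xi(v,y)+y\in C_2$.*

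*Then $r<s$ is impossible. If one of the two functions is strictly pseudoinvex, then $r\le s$ is impossible.*

The two inclusions are assumptions (9) and (10) of [1], applied, as they are there, to the pair of points being compared.

*Proof.* By (6), (7) and the inclusion in (i),
$$\eta(x,u)^T\nabla_xL_{\lambda,s}(u,v)\ge-u^T\nabla_xL_{\lambda,s}(u,v)\ge0 .$$
Hence $L_{\lambda,s}(x,v)\ge L_{\lambda,s}(u,v)=0$. In the same way, (2), (3) and (ii) give $L_{\lambda,r}(x,v)\le L_{\lambda,r}(x,y)=0$. Subtraction yields
$$\sum_{i\in K}\lambda_i(r_i-s_i)g_i(x,v)\ge0,$$
with strict inequality in the strictly pseudoinvex case. Both assertions follow, since $\lambda_ig_i(x,v)>0$. $\square$

**Theorem 2** (Strong duality). *Let $(\bar x,\bar y,\bar\lambda,\bar r)$ be weakly efficient for (FP)′, fix $\lambda=\bar\lambda$ in (FD)′, and write $L=L_{\bar\lambda,\bar r}$. Assume one of the conditions*

*(A) the $f_i,g_i$ are twice differentiable, and $\nabla_{yy}L(\bar x,\bar y)$ is positive or negative definite;*

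*(A′) the function $y\mapsto L(\bar x,y)-y^T\nabla_yL(\bar x,\bar y)$ has a strict local minimum or maximum at $\bar y$.*

*Assume also that*

*(B) the vectors $\nabla_yf_i(\bar x,\bar y)-\bar r_i\nabla_yg_i(\bar x,\bar y)$, $i\in K$, are linearly independent.*

*Then $(\bar x,\bar y,\bar\lambda,\bar r)$ is feasible for (FD)′, with the same objective value. If, moreover, (i) and (ii) of Theorem 1 hold for this primal point and every feasible point of (FD)′, then it is weakly efficient for (FD)′.*

*Proof.* By the second derivative test, (A) implies (A′), so we assume (A′). Put $p=\nabla_yL(\bar x,\bar y)$ and $b=\nabla_xL(\bar x,\bar y)$. We claim that
$$(x-\bar x)^Tb\ \ge\ q^T\bar y\qquad\text{for all }x\in C_1,\ q\in C_2^*.\tag{9}$$

Suppose that (9) fails for some $x$ and $q$. For $0\le t\le1$, we have $x_t=\bar x+t(x-\bar x)\in C_1$ and $p_t=p+tq\in C_2^*$. On a small neighbourhood of $(0,\bar y)$, in which $|t|<1$, define
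$$\psi_0=p^T\bar y-p_t^Ty,\qquad\psi_i=\frac{f_i(x_t,y)}{g_i(x_t,y)}-\bar r_i\quad(i\in K),$$
and let $\mu_0=1$ and $\mu_i=\bar\lambda_ig_i(x_t,y)$. Then $\psi(0,\bar y)=0$ and
$$\ell=\mu^T\psi=L(x_t,y)-p_t^Ty+p^T\bar y .$$
By the quotient rule, for $i\in K$,
$$g_i\nabla_y\psi_i=\nabla_yf_i-(f_i/g_i)\nabla_yg_i\qquad\text{at }(x_t,y).\tag{10}$$
Thus (A′) and (B) give (a) and (b) of Lemma 1. Condition (c) holds because $\partial_t\ell(0,\bar y)=(x-\bar x)^Tb-q^T\bar y<0$.

Take $t,y,\nu$ from the lemma, and put
$$r_i=\frac{f_i(x_t,y)}{g_i(x_t,y)},\qquad\lambda_i=\frac{\nu_i}{\nu_0\,g_i(x_t,y)}>0\qquad(i\in K).$$
By (10) and $\nabla_y\psi_0=-p_t$, the equation $\sum_{i=0}^k\nu_i\nabla_y\psi_i=0$ reads
$$\nabla_yL_{\lambda,r}(x_t,y)=p_t\in C_2^* .$$
The inequalities $\psi<0$ read $y^Tp_t>\bar y^Tp$ and $r<\bar r$. Since $\bar y^Tp\ge0$ by (3), the point $(x_t,y,\lambda,r)$ is feasible for (FP)′ and better in every objective. This contradicts weak efficiency and proves (9).

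Taking $x=\bar x$ in (9) gives $\bar y\in C_2^{**}=C_2$, and hence (8). Now take $q=0$. The choice $x=\bar x+c$, with $c\in C_1$ arbitrary, gives (6), and the choice $x=0$ gives (7). Since (5) is (1), the point is dual feasible with value $\bar r$. Under the additional hypothesis, Theorem 1 excludes a dual value $s>\bar r$. $\square$

**Remark 2.** Theorem 2 under (A) and (B) contains Theorem 2 of [1]. The requirements in [1] that $f_i\ge0$, that the cones have interior points, and that one pseudoinvexity be strict are not needed for it. Condition (A′) holds whenever $L(\bar x,\cdot)$ is strictly convex or strictly concave near $\bar y$, even if its Hessian is singular or does not exist.

**Theorem 3** (Converse duality). *Let $(\bar u,\bar v,\bar\lambda,\bar s)$ be weakly efficient for (FD)′, fix $\lambda=\bar\lambda$ in (FP)′, and write $L=L_{\bar\lambda,\bar s}$. Assume that*

*(I) the function $u\mapsto L(u,\bar v)-u^T\nabla_xL(\bar u,\bar v)$ has a strict local minimum or maximum at $\bar u$, as is the case when the data are twice differentiable and $\nabla_{xx}L(\bar u,\bar v)$ is positive or negative definite;*

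*(II) the vectors $\nabla_xf_i(\bar u,\bar v)-\bar s_i\nabla_xg_i(\bar u,\bar v)$, $i\in K$, are linearly independent.*

*Then $(\bar u,\bar v,\bar\lambda,\bar s)$ is feasible for (FP)′, with the same objective value. If, moreover, (i) and (ii) of Theorem 1 hold for this dual point and every feasible point of (FP)′, then it is weakly efficient for (FP)′.*

*Proof.* Put $\tilde f_i(v,u)=-f_i(u,v)$ and $\tilde g_i(v,u)=g_i(u,v)$, and interchange the two cones. Then $\tilde L_{\lambda,-s}(v,u)=-L_{\lambda,s}(u,v)$. Hence the map $(u,v,\lambda,s)\mapsto(v,u,\lambda,-s)$ carries (FD)′ to the new primal and (FP)′ to the new dual. It turns (I) and (II) into (A′) and (B). Feasibility therefore follows from Theorem 2, and weak efficiency from Theorem 1. $\square$

## 4. Conclusion

The strong duality theorem of [1] has been reduced to the single inequality (9), which is obtained by minimizing one sum of squares. The argument treats both signs of the Hessian together and needs no multiplier rule. Under the linear independence hypothesis, it also proves the theorem for continuously differentiable data satisfying the strict extremum condition (A′). The self duality theorem of [1] is a separate statement and has not been considered here.
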